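# Quartets and circular orders: median trees that are consistent under the multi-species coalescent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** ASTRAL returns a median of the gene trees under the quartet distance. This median is statistically consistent under the multi-species coalescent, and its score is a sum over tripartitions, as ASTRAL's dynamic program requires. We ask which other distances have these properties.

**Results:** We assume complete, error-free gene trees with one individual per species. We show that circular orders have no anomaly zone: on any set of species, the orders most likely to fit a gene tree are exactly those that fit the species tree. This gives a sequence of metrics with consistent medians, beginning with the quartet distance. Conversely, if a squared Euclidean distance has a consistent median, then its coordinates have expectations that do not depend on the root of the species tree, a property that we prove equivalent to the Jordan identity. If the coordinates are also sums over tripartitions, they must be linear combinations of quartet indicators. On six or more species, the label-invariant distances of this kind form, up to scale, a one-parameter family with the quartet distance in its interior. Every member can use ASTRAL's dynamic program. The exact median under one member has a strictly larger error exponent than exact ASTRAL on every species tree, once the branch lengths are scaled down sufficiently.

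## 1 INTRODUCTION

Incomplete lineage sorting causes gene trees to differ from the species tree. On four species, the most probable unrooted gene tree under the multi-species coalescent matches the species tree (Allman *et al.*, 2011), but on five or more it need not (Degnan, 2013). Many summary methods therefore work with quartets.

ASTRAL (Mirarab *et al.*, 2014) maximizes the number of quartet trees shared with the gene trees. Its authors point out that the result is a *median tree* under the quartet distance, and they use two properties of this distance. Its median is statistically consistent. Its score also decomposes over the tripartitions at the internal nodes, which permits a constrained search by dynamic programming (see also Bryant and Steel, 2001).

Several other natural criteria are inconsistent, including greedy consensus (Degnan *et al.*, 2009) and minimizing deep coalescence (Than and Rosenberg, 2011). The triplet median is consistent but needs rooted gene trees (Islam *et al.*, 2020), and weighted ASTRAL uses branch lengths and support values (Zhang and Mirarab, 2022). Other consistent methods build a tree from a matrix of distances between species (Allman *et al.*, 2018; Liu and Yu, 2011; Rhodes, 2020). To our knowledge, the quartet distance is the only distance between unrooted topologies known to have a consistent median, and the question of which others do has not been raised. The closest work is that of Allman *et al.* (2011). They showed that quartet probabilities do not depend on the root of the species tree while five-taxon probabilities do, and they found the linear invariants and pairwise inequalities for five taxa.

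We show that consistency alone does not single out quartets. The absence of an anomaly zone extends to any number of species when topologies are replaced by circular orders (Theorem 1). However, among squared Euclidean distances, consistency and the tripartition structure together do force quartets (Theorems 2 and 3). If species are treated symmetrically, exactly one free parameter remains (Theorem 4). On sufficiently rapid radiations, ASTRAL's value of that parameter is not the best (Theorem 5).

## 2 APPROACH

*Model.* Let $S$ be a set of $n\ge5$ species. A *tree* is an unrooted binary tree with leaf set $S$ unless stated otherwise, and $T|Y$ is its restriction to $Y$. A species tree $\sigma$ is rooted and binary, with positive, finite internal branch lengths. Its unrooted topology is $T^*$. One lineage starts in each species, and any two lineages in the same branch merge at rate 1. The resulting unrooted gene tree is $G$.

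We use three standard facts (see Allman *et al.*, 2011). The restriction $G|Y$ is distributed as the gene tree of $\sigma|Y$. The law of $G$ is polynomial in the quantities $\exp(-t)$, where $t$ ranges over the branch lengths, so it extends continuously to lengths $0$ and $\infty$. If $T^*$ displays $ab|cd$ with a middle path of length $t$, then $G$ displays each of the other two quartet trees with probability $\exp(-t)/3$.

*Median trees.* A *distance* $\Delta$ is a symmetric function on pairs of trees that is zero on equal trees and positive otherwise. We do not require the triangle inequality. The median problem is:

- Input: trees $G_1,\dots,G_k$.
- Output: a tree $T$ minimizing $\sum_i\Delta(T,G_i)$.

We call $\Delta$ *consistent* if, for every $\sigma$, the probability that $T^*$ is the unique median of $k$ independent gene trees tends to 1. The *risk* of $T$ is $\mathbb E_\sigma\Delta(T,G)$. By the law of large numbers, $\Delta$ is consistent if $T^*$ is always the unique minimizer of the risk, and only if it is always a minimizer.

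LEMMA 1. *Let $\Delta$ be consistent, and allow $\sigma$ to have polytomies and infinite branches. Every tree obtained by resolving $\sigma$ and removing its root minimizes the risk.*

Proof: Give the new branches length $\varepsilon$ and the infinite branches length $1/\varepsilon$, and let $\varepsilon\to0$. ∎

*Tripartition distances.* A *statistic* is a real function on trees. Deleting an internal node divides $S$ into a tripartition. A statistic is *additive* if it is the sum, over internal nodes, of a fixed function of their tripartitions. The indicator of $ab|cd$ is additive, since it counts the nodes that put $a,b$ in one part and $c$ and $d$ separately in the other two.

A distance is *Euclidean* if $\Delta(T,G)=\|\Phi(T)-\Phi(G)\|^2$ for some vector $\Phi$ of statistics, called its *features*. It is a *tripartition distance* if the features can be chosen additive. Examples are the quartet distance $\Delta_Q$, which counts the four-sets on which two trees differ, the Robinson–Foulds distance and the squared path-difference distance (see Steel and Penny, 1993). A distance is *label-invariant* if it is unchanged when the same permutation of $S$ is applied to both trees.

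*Trees on five leaves.* Write $ab|x|cd$ for the tree with cherries $ab$ and $cd$ and *middle* leaf $x$, and identify it with the quartet tree $ab|cd$. Two of the 15 trees differ by a nearest neighbour interchange (NNI) exactly when they share a cherry. The NNI graph is therefore the line graph of the Petersen graph. Its adjacency matrix $K$ has eigenvalues $4,2,-1,-2$, with multiplicities $1,5,4,5$.

A tree displays its own quartet and those of its four neighbours, so $I+K$ is the matrix of quartet indicators. Trees at NNI distance $0,1,2,3$ share $5,3,1,0$ quartets, respectively.

Call a function on the 15 vertices *centred* if it sums to zero over each three trees with the same middle leaf. Every tree has one neighbour with each other middle leaf, so the functions of the middle leaf make up the eigenspaces for $4$ and $-1$. The centred functions are their orthogonal complement. Hence $K$ has eigenvalues $\pm2$ on centred functions, and $I+K$ is invertible on them.

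Let $f_{ab}$ equal $2/3$ on the quartets that pair $a$ with $b$, $-1/3$ on those that separate them, and $0$ on those missing one of them. In these three cases its values on the four neighbours are $(\frac23,\frac23,0,0)$, $(-\frac13,-\frac13,0,0)$ and $(\frac23,-\frac13,-\frac13,0)$. Thus
$$Kf_{ab}=2f_{ab}.\tag{1}$$

## 3 RESULTS

*Circular orders.* A circular order of $Y\subseteq S$ is an arrangement of $Y$ around a circle, up to rotation and reflection. A tree $T$ *fits* the order if both sides of every bipartition of $T|Y$ are arcs. If $|Y|=m$, every tree fits exactly $2^{m-3}$ orders of $Y$, namely those of its drawings in the plane (Semple and Steel, 2004).

Let $\Gamma_m(T,G)$ be the number of circular orders of $m$-element subsets that $T$ fits and $G$ does not. A quartet tree fits two of the three orders of its leaves, and two different quartet trees fit one order in common. Hence $\Gamma_4=\Delta_Q$.

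THEOREM 1. *For every species tree and every $Y\subseteq S$ with $|Y|\ge4$, the circular orders of $Y$ that $G$ is most likely to fit are exactly those that $T^*$ fits. For each $4\le m\le n$, $\Gamma_m$ is a consistent, label-invariant, Euclidean distance that satisfies the triangle inequality.*

Proof: For the first claim we may take $Y=S$. Fix an order $\pi$. For each internal branch $e$ below the root, let $r_e\ge1$ be the number of maximal arcs formed by the species below $e$. Then $T^*$ fits $\pi$ exactly when every $r_e=1$.

Condition on the number of mergers in each branch, and carry them out branch by branch from the leaves upwards. Each merger joins a uniformly chosen pair of the lineages then in its branch. The gene tree fits $\pi$ exactly when every merger before the last creates an arc.

Suppose that all mergers so far have done so. The current lineages then cut the circle into arcs, and the next merger succeeds exactly when it joins two neighbouring arcs. If branch $e$ holds $l$ lineages, they form $r_e$ runs and so contain $l-r_e$ neighbouring pairs. The success probability is therefore
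$$\max(l-r_e,0)\Big/\binom l2 .$$
Above the root, the success probability is $l/\binom l2$ for $l\ge3$, whatever the order.

The conditional probability of fitting $\pi$ is the product of these factors. All orders with every $r_e=1$ give the same positive product. An order with some $r_e>1$ never gives a larger product, and gives a strictly smaller one when $e$ holds a merger. That event has positive probability, which proves the first claim.

Suppose that $T$ displays $ab|cd$ and $T'$ displays $ac|bd$. On any $m$-set containing these leaves, $T$ fits an order in which they appear as $a,b,c,d$, and $T'$ does not fit it. Thus $\Gamma_m$ is positive on distinct trees. It is half the Hamming distance between the vectors of fit indicators, so it is Euclidean and satisfies the triangle inequality. Finally, the risk of $T$ is a constant minus
$$\sum_{|Y|=m}\ \sum_{\pi\text{ on }Y\text{ fitted by }T}\Pr(G\text{ fits }\pi).$$
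Each inner sum has $2^{m-3}$ terms. All terms are maximal when $T=T^*$, and at least one is not when $T\ne T^*$. ∎

Representing a coalescent by mergers of adjacent intervals is a familiar device in a single population (see Aldous, 1999). Random planar drawings were also used by Pachter (2026) to determine the asymptotic maximum of the quartet distance.

*Statistics that ignore the root.* Call a statistic $F$ *root-free* if $\mathbb E_\sigma F(G)$ depends only on $T^*$ and the lengths of its internal edges. Here the two branches at the root count as one edge.

Any five rooted binary trees whose leaf sets partition $S$ can be joined in 15 ways. We say that $F$ satisfies the *Jordan condition* if, for every such choice, the sum of $F$ over the three trees with a given subtree in the middle is the same for all five subtrees. If joining is read as a commutative product, this is the fully linearized Jordan identity $(x^2y)x=x^2(yx)$, with the fifth subtree attached at the output.

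THEOREM 2. *A statistic is root-free if and only if it satisfies the Jordan condition. Every feature of a consistent Euclidean distance is root-free.*

Proof: Fix five subtrees. Let $\sigma_i$ be the species tree in which subtree $i$ is the outgroup, the other four descend from one polytomy, and all branches are infinite. Four coalescing lineages form each of the three balanced rooted trees with probability $1/9$, and each of the other twelve with probability $1/18$. The gene tree law of $\sigma_i$ on the 15 trees is therefore
$$\mu_i=\tfrac1{18}\bigl(1+\mathbf 1[\text{subtree }i\text{ is in the middle}]\bigr).$$
So the Jordan condition says that the mean of $F$ under $\mu_i$ does not depend on $i$.

Join the five subtrees in any way, with length $\varepsilon$ on the two central edges and $1/\varepsilon$ elsewhere. Rooting this tree at the midpoint of the edge leading to subtree $i$ gives $\mu_i$ as $\varepsilon\to0$. Hence root-free statistics satisfy the Jordan condition.

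Next let $\Delta$ be consistent, and put $\nu=\mu_i-\mu_j$ with $i\ne j$. By Lemma 1, $\sum_G\nu(G)\Delta(T,G)$ is the same for all 15 trees $T$. Since $\nu$ sums to zero,
$$\sum_{T,G}\nu(T)\nu(G)\Delta(T,G)=0.\tag{2}$$
For a Euclidean distance, the left side is $-2\|\sum_G\nu(G)\Phi(G)\|^2$. Every feature therefore satisfies the Jordan condition.

It remains to show that a statistic $F$ satisfying the Jordan condition is root-free. A *forest* will mean a set of rooted binary trees whose leaf sets partition $S$. The first step is the classical power-associativity of Jordan algebras (see Albert, 1948), which we prove in the form needed.

*Step 1.* Take a forest $x_0,\dots,x_N$ and a rooted binary shape with $N$ leaves. Place $x_1,\dots,x_N$ on these leaves in uniformly random order, and attach $x_0$ at the root. We claim that the mean of $F$ does not depend on the shape.

There is only one shape for $N\le3$, so let $N\ge4$ and use induction. Suppose the root divides the shape into sides of sizes $a$ and $N-a$. Condition on one side and absorb it into $x_0$. By induction, the shape of the other side does not matter. The mean is thus a number $p_a=p_{N-a}$.

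Apply the Jordan condition to $x_0$ and four subtrees built from $a,b,c,d$ of the randomly ordered $x_i$, where $a+b+c+d=N$. The expected sum with $x_0$ in the middle is $p_{a+b}+p_{a+c}+p_{a+d}$. With the first of the four subtrees in the middle, it is $p_b+p_c+p_d$. For $N=4$ this gives $p_2=p_1$. For $N\ge5$, comparing the first two subtrees gives $p_a=p_b$ whenever $a+b\le N-2$. Hence $p_a=p_1$ for all $a\le N/2$, which proves the claim.

*Step 2.* For a forest $f$, let $H(f)$ be the mean of $F$ when its members coalesce in one population. Let $h_{ij}$ be the change in $H$ caused by first merging members $i$ and $j$.

Fix $i$. The coalescent treats the other members exchangeably. So does the process that first merges $i$ with a uniformly chosen member and then runs the coalescent. Both laws are mixtures of those in Step 1, with $x_0$ equal to member $i$. Hence $\sum_{j\ne i}h_{ij}=0$. Divide the forest into two groups $X$ and $X'$, and sum this identity over each group. We obtain
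$$2\sum_{\{i,j\}\subseteq X}h_{ij}=-\sum_{i\in X,\,j\in X'}h_{ij}=2\sum_{\{i,j\}\subseteq X'}h_{ij}.\tag{3}$$

*Step 3.* Let the branches at the root of $\sigma$ have lengths $s$ and $s'$. Let $X$ and $X'$ be the random groups of lineages leaving them, so that $\mathbb E_\sigma F=\mathbb E H(X\cup X')$. By the forward equation, the derivatives in $s$ and $s'$ are the expectations of the first and last sums in (3), without the factors 2. They are equal, so sliding the root along an edge leaves $\mathbb E_\sigma F$ unchanged. When the root reaches an internal node, the law of $G$ is the same from all three incident edges. The root can therefore be moved anywhere. ∎

Theorems 1 and 2 imply that the probability of fitting a circular order never depends on the root. They thus extend both basic properties of quartet probabilities to any number of species.

Theorem 2 also gives a quick test for inconsistency. Take two of the five subtrees to be single leaves. The indicator that they form a cherry violates the Jordan condition, as does the length of the path between them. This rules out the Robinson–Foulds and squared path-difference distances. Moreover, if $\Delta$ is Euclidean and $0<p<1$, then the quadratic form of $\Delta^p$ is strictly negative on nonzero vectors that sum to zero (Schoenberg, 1937). By (2), $\Delta^p$ is inconsistent. Even the square root of the quartet distance fails.

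*Additive statistics.* We now add the requirement that comes from dynamic programming.

THEOREM 3. *A statistic is root-free and additive if and only if it is a linear combination of quartet indicators. Consequently, the median under any consistent tripartition distance depends on the gene trees only through their quartet frequencies.*

Proof: Quartet indicators are root-free and additive. Conversely, let $F$ have both properties.

Partition $S$ into four blocks and choose a rooted tree on each. Let $\psi(A,B\,|\,C,D)$ be the value of $F$ on the indicated way of joining them, minus its mean over the three ways. By additivity, $\psi$ depends only on the blocks and not on the trees chosen.

For five blocks, $F$ minus its mean over the 15 trees likewise depends only on the blocks. It is centred by Theorem 2, so it equals $(I+K)\chi$ for a unique centred $\chi$. Four disjoint nonempty sets that do not cover $S$ determine a fifth block, their complement. This defines $\chi(A,B\,|\,C,D)$ for all such sets. Comparing the three five-block trees in which $D$ and $E$ form a cherry gives
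$$\psi(A,B\,|\,C,D\cup E)=\chi(A,B\,|\,C,D)+\chi(A,B\,|\,C,E).\tag{4}$$

Now take six blocks, named $1,\dots,6$. For distinct $i,j,l$, with $r,s,t$ the remaining blocks, put
$$\omega(ij|l)=\sum_{y\in\{r,s,t\}}\chi(i,j\,|\,l,y)-\psi(i,j\,|\,l,r\cup s\cup t).$$
By (4),
$$\chi(i,j\,|\,l,r\cup s)=\chi(i,j\,|\,l,r)+\chi(i,j\,|\,l,s)-\omega(ij|l).\tag{5}$$
Expand $\psi(1,2\,|\,3\cup4,5\cup6)$ by applying (4) to one union and then (5) to the other. The two orders of expansion give
$$\omega(12|3)+\omega(12|4)=\omega(12|5)+\omega(12|6).$$
Adding the same equation with 4 and 5 exchanged shows that $\omega(12|3)=\omega(12|6)$. By symmetry, $\omega(ij|l)$ is a number $\omega_{ij}$ independent of $l$.

Centring gives $\omega_{ij}+\omega_{il}+\omega_{jl}=0$. Add the equations for $ijl$ and $ijr$, and subtract those for $ilr$ and $jlr$, to get $\omega_{ij}=\omega_{lr}$. Any two pairs among six blocks are disjoint from a common third pair. So all $\omega_{ij}$ are equal, and hence zero.

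Equations (4) and (5) now let us split blocks down to single species:
$$\psi(A,B\,|\,C,D)=\sum_{a\in A,\,b\in B,\,c\in C,\,d\in D}\chi(a,b\,|\,c,d).$$
Let $F'(T)$ be the sum of $\chi$ over the quartet trees of $T$. Every NNI changes $F$ and $F'$ by the same amount. Since NNIs connect all trees, $F-F'$ is constant, and constants are combinations of quartet indicators.

The final claim follows from Theorem 2, because the median depends on the input only through $k$ and $\sum_i\Phi(G_i)$. ∎

Additivity cannot be omitted. For $m\ge6$, a tree can fit an order of $m$ leaves and lose the fit through either or both of two NNIs at non-adjacent edges. The values $1,0,0,0$ are impossible for an additive statistic. Thus the consistent distance $\Gamma_m$ has features that are not combinations of quartet indicators.

*The classification.* For $\theta>0$, let $\delta_\theta$ be the distance on five-leaf trees with the following values.

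| NNI distance | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\delta_\theta$ | $0$ | $2$ | $\theta$ | $\theta+1$ |

Define
$$\Delta_\theta(T,G)=\sum_{|Y|=5}\delta_\theta(T|Y,G|Y),\qquad \theta^*=7-\frac{12}n .$$
Then $\Delta_4=(n-4)\Delta_Q$, so ASTRAL corresponds to $\theta=4$.

THEOREM 4. *Let $n\ge6$. The consistent, label-invariant tripartition distances are exactly the positive multiples of $\Delta_\theta$ with $1\le\theta\le\theta^*$. Such a distance satisfies the triangle inequality if and only if $\theta\le4$.*

We prepare the proof with three lemmas. With $J$ the all-ones matrix, the numbers of shared quartets give
$$\delta_\theta=(\theta+1)J-(K+(\theta-3)I)(I+K).\tag{6}$$

LEMMA 2. *$\Delta_\theta$ is consistent for every $\theta\ge1$.*

Proof: It suffices to show that, on each five-set, the species tree uniquely minimizes the risk for $\delta_\theta$. Let $T^*=ab|x|cd$ have internal edge lengths $s$, next to $ab$, and $t$. Put $u=\exp(-s)$ and $v=\exp(-t)$. If $p$ is the gene tree law, the vector of quartet probabilities is
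$$(I+K)p=\tfrac13+(1-u)(1-v)\bigl((I+K)\mathbf 1_{T^*}-\tfrac13\bigr)+(1-u)v\,f_{ab}+u(1-v)\,f_{cd}.$$
By (1) and (6), the risk of $T$ is a constant plus
$$(1-u)(1-v)\,\delta_\theta(T,T^*)-(\theta-1)\bigl[(1-u)v\,f_{ab}(T)+u(1-v)\,f_{cd}(T)\bigr].$$
The first term is uniquely minimized at $T^*$, and both $f_{ab}$ and $f_{cd}$ are maximal there. ∎

Let $V$ be the space of vectors indexed by the quartet trees on $S$ that sum to zero on each four-set. Let $[ab|cd]\in V$ have entry $2/3$ at $ab|cd$, entry $-1/3$ at its two alternatives, and zero elsewhere. For a possibly unresolved tree $\rho$, let $q(\rho)$ be the sum of $[ab|cd]$ over its resolved quartets.

Define $P$, from $V$ to vectors indexed by rooted triples, by $(Pz)(ab|c)=\sum_dz(ab|cd)$. Let $K_Y$ act as $K$ on the quartets inside a five-set $Y$, and as zero elsewhere. Comparing entries gives
$$L:=P^{\mathsf T}P=4I+\sum_{|Y|=5}K_Y .$$

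LEMMA 3. *(i) The eigenvalues of $L$ on $V$ lie in $[0,2(n-2)]$. If $\rho$ has exactly one internal edge, then $Lq(\rho)=2(n-2)q(\rho)$. If $n\ge6$, then $0$ is an eigenvalue.*

*(ii) With $z=q(T)-q(G)$, we have $\Delta_\theta(T,G)=\frac12\langle z,M_\theta z\rangle$, where*
$$M_\theta=\tfrac13\bigl[(7n-12-\theta n)I+(\theta-4)L\bigr].$$

*(iii) The differences $q(T)-q(G)$ span $V$.*

Proof: (i) Each four-set lies in $n-4$ five-sets, and $K\le2I$ on centred functions. Hence $0\le L\le(4+2(n-4))I$. On every five-set, $q(\rho)$ restricts to zero or to some $f_{ab}$, so (1) gives the eigenvector.

For $n\ge6$, let $z$ be the antisymmetrization of $[14|25]$ over the permutations of $\{1,2,3\}$ and of $\{4,5,6\}$. Its component on $\{1,2,4,5\}$ is $2([14|25]-[15|24])\ne0$. Any three leaves are fixed pointwise by a transposition in this group, so $Pz=0$.

(ii) On a five-set, $z=(I+K)y$ with $y=\mathbf 1_T-\mathbf 1_G$. By (6),
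$$\delta_\theta(T,G)=\tfrac12\langle y,(K+(\theta-3)I)(I+K)y\rangle=\tfrac16\langle z,((7-\theta)I+(\theta-4)K)z\rangle.$$
The second equality is checked on the eigenvalues $2,-1,-2$, since $y$ is orthogonal to the constants. Summing over five-sets gives $M_\theta$.

(iii) Suppose $w\in V$ and $\langle w,q(T)\rangle$ is constant. Use five blocks: four single leaves $a,b,c,d$ and a fixed subtree on the rest. On the resulting 15 trees, $\langle w,q(T)\rangle$ is a constant plus $(I+K)\chi$, where $\chi$ is centred and agrees with $w$ on $\{a,b,c,d\}$. Hence $\chi=0$. As the four leaves were arbitrary, $w=0$. ∎

LEMMA 4. *Every operator on $V$ that commutes with relabelling has the form $\alpha I+\beta L+\gamma W$, and in particular is symmetric. Here $W$ couples only four-sets with exactly two common leaves. Its bilinear form between $\{a,b,c,d\}$ and $\{a,b,c',d'\}$ is $z(ab|cd)\,z'(ab|c'd')$.*

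Proof: Consider the block between the two-dimensional components of $V$ belonging to four-sets $Z$ and $Z'$. Permuting three leaves of a four-set acts on its component as the standard representation of $S_3$, which is absolutely irreducible.

If $|Z\cap Z'|\le1$, permuting three leaves of $Z\setminus Z'$ shows that the block is zero. If $|Z\cap Z'|$ is 3 or 4, permuting three common leaves shows that the block is unique up to a scalar. The operators $L$ and $I$ supply these two cases. If $Z\cap Z'=\{a,b\}$, the transposition $(cd)$ fixes only the multiples of $[ab|cd]$ in the first component, and similarly for $(c'd')$ in the second. This gives the block of $W$. Finally, all pairs of four-sets with the same intersection size are equivalent under relabelling. ∎

Proof of Theorem 4: By Lemma 3(ii),
$$M_1=2(n-2)I-L,\qquad M_{\theta^*}=\frac{n-4}{n}L .$$
Both are positive semidefinite, and $M_\theta$ is affine in $\theta$. For $1\le\theta\le\theta^*$, the distance $\Delta_\theta$ therefore has the additive features $(M_\theta/2)^{1/2}q$. It is label-invariant, and it is consistent by Lemma 2.

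Conversely, let $\Delta$ be a consistent, label-invariant tripartition distance. By Theorems 2 and 3, $\Delta(T,G)=\frac12\langle z,Mz\rangle$ with $z=q(T)-q(G)$ and $M$ positive semidefinite on $V$. Averaging over relabellings, we may assume that $M=\alpha I+\beta L+\gamma W$.

To show that $\gamma=0$, partition $S$ into $A=\{a,a'\}$, $B=\{b,b'\}$ and nonempty sets $C,D$. Fix rooted trees on these blocks, and join them as $T_1=AB|CD$ and $T_2=AC|BD$. Consider the four species trees that are stars except for infinite branches above neither, one or both of $A$ and $B$. Write $\rho_0,\rho_A,\rho_B,\rho_{AB}$ for their unrooted topologies.

Under each of them $\mathbb E\,q(G)=q(\rho)$, and $T_1,T_2$ have equal risk by Lemma 1. Thus $\langle q(T_1)-q(T_2),Mq(\rho)\rangle$ has the same value for all four $\rho$. Since
$$q(\rho_A)+q(\rho_B)-q(\rho_{AB})-q(\rho_0)=[aa'|bb'],$$
we obtain $\langle q(T_1)-q(T_2),M[aa'|bb']\rangle=0$. Now
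$$q(T_1)-q(T_2)=\sum_{x\in A,\,y\in B,\,c\in C,\,d\in D}\bigl([xy|cd]-[xc|yd]\bigr).$$
Each four-set in this sum meets $\{a,a',b,b'\}$ in exactly $\{x,y\}$, so only $W$ contributes. The inner product is $-\frac43|C||D|\gamma$, and hence $\gamma=0$.

By Lemma 3(i), positive semidefiniteness now gives $\alpha\ge0$ and $\alpha+2(n-2)\beta\ge0$. So $M$ is a nonzero, nonnegative combination of $M_1$ and $M_{\theta^*}$. It is therefore a positive multiple of some $M_\theta$ with $1\le\theta\le\theta^*$.

For the triangle inequality, $\delta_4$ is the quartet metric, and $\delta_1$ is a metric because its nonzero values are 1 and 2. Convexity covers $1\le\theta\le4$.

For $\theta>4$, join five fixed subtrees into trees $T_0,T_1,T_2$ along a shortest NNI path of length two. Their quartet distances as five-leaf trees are $2,2,4$, so on any four of the subtrees $T_1$ agrees with $T_0$ or $T_2$. Five-sets that miss a subtree thus give equality in the triangle inequality. Five-sets that meet all five subtrees give $\theta>2+2$, so the inequality fails. ∎

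*Computing the median.* The quantity $\langle q(T),M_\theta q(T)\rangle$ does not depend on $T$, because it is a sum over five-sets and all five-leaf trees have the same shape. A median therefore maximizes $\sum_i\langle q(T),M_\theta q(G_i)\rangle$.

Suppose the paths between three leaves $a_1,a_2,a_3$ meet in $T$ at the tripartition $(A_1|A_2|A_3)$, with $a_i\in A_i$. Then $(Pq(T))(a_1a_2|a_3)=|A_3|-n/3$. This gives $\Delta_{\theta^*}$ a direct description. For every three species, record the sizes of the three subtrees at the node where they meet. Up to scale, $\Delta_{\theta^*}$ is the sum of squared differences of these sizes between the two trees.

Let $(B_1|B_2|B_3)$ be a gene tree tripartition, and put $m_{ij}=|A_i\cap B_j|$. Up to a constant, $\langle q(T),M_\theta q(G)\rangle$ is the sum, over pairs of nodes of $T$ and $G$, of
$$\sum_{\tau\in S_3}\Bigl(\prod_{i}m_{i\tau(i)}\Bigr)\left[\frac{7n-12-\theta n}{12}\Bigl(\sum_im_{i\tau(i)}-3\Bigr)+\frac{\theta-4}{3}\sum_i|A_i||B_{\tau(i)}|\right].$$
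Indeed, the product counts the triples that meet at both nodes with matching $\tau$. The first term counts shared quartets, each of which arises from four triples, and the second comes from $\langle Pq(T),Pq(G)\rangle$.

This weight uses the same nine intersection sizes as ASTRAL's. Substituting it into ASTRAL's recursion finds the best tree with bipartitions in a given set $\mathcal X$, within the same time bound. Taking $\mathcal X$ to be the gene tree bipartitions preserves consistency, since $T^*$ appears among the gene trees with probability tending to 1.

*Comparison with ASTRAL.* Bounds on the number of genes needed by exact ASTRAL were given by Shekhar *et al.* (2018). To compare medians on a given species tree, we use the *error exponent*
$$\mathcal E(\Delta,\sigma)=\lim_{k\to\infty}-\tfrac1k\log\Pr(T^*\text{ is not the unique median}).$$

THEOREM 5. *Fix a species tree on $n\ge5$ species, and let $\sigma_\varepsilon$ be obtained by multiplying its branch lengths by $\varepsilon$. Then*
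$$\lim_{\varepsilon\to0}\frac{\mathcal E(\Delta_{\theta^*},\sigma_\varepsilon)}{\mathcal E(\Delta_Q,\sigma_\varepsilon)}>1 .$$

Proof: Rescale the distances so that their matrices are $M=I$ for ASTRAL and $M=N:=L/(2(n-2))$ for $\Delta_{\theta^*}$. For $T\ne T^*$, put $z=q(T^*)-q(T)$. One gene tree favours $T^*$ over $T$ by
$$Z=\langle z,Mq(G)\rangle .$$
By Cramér's theorem, the error exponent is the minimum over $T\ne T^*$ of $-\log\min_{\lambda\ge0}\mathbb E\exp(-\lambda Z)$.

Let $t_e$ be the unscaled length of an internal edge $e$ of $T^*$, and let $\rho_e$ be the tree having only that internal edge. The quartet probabilities give
$$\mathbb E\,q(G)=\varepsilon y+O(\varepsilon^2),\qquad y=\sum_et_e\,q(\rho_e).$$
By Lemma 3(i), $Ny=y$. Both distances therefore have $\mathbb EZ=\varepsilon\langle z,y\rangle+O(\varepsilon^2)$. Here $\langle z,y\rangle>0$, since it is the total middle-path length of the quartets of $T^*$ that $T$ violates.

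Let $\Lambda$ be the covariance operator of $q(G)$ at $\varepsilon=0$. Every tree then has positive probability, so $\Lambda$ is positive definite on $V$ by Lemma 3(iii). It also commutes with relabelling. By Lemma 4, $\Lambda N$ is symmetric, so $\Lambda$ and $N$ commute.

The eigenvalues of $N$ lie in $[0,1]$. In a common eigenbasis we see that
$$\langle Nz,\Lambda Nz\rangle\le\langle z,\Lambda z\rangle,$$
with equality only if $Nz=z$. Equality would give $M_1z=0$ and hence $\Delta_1(T,T^*)=0$, which is false. Also $Nz\ne0$, because $\Delta_{\theta^*}(T,T^*)>0$.

The function $\log\mathbb E\exp(-\lambda Z)$ is convex in $\lambda$ and smooth in $(\varepsilon,\lambda)$. At $\lambda=0$ its slope is $-\mathbb EZ=O(\varepsilon)$, and its second derivative tends to $\langle Mz,\Lambda Mz\rangle>0$. Taylor expansion shows that the exponent for $T$ is
$$(1+o(1))\,\frac{\varepsilon^2\langle z,y\rangle^2}{2\langle Mz,\Lambda Mz\rangle}.$$
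For every $T$, the leading coefficient is strictly larger with $M=N$ than with $M=I$. The same holds for the minimum over the finitely many $T$. ∎

## 4 DISCUSSION AND CONCLUSIONS

The absence of an anomaly zone on four species is the first case of a statement about circular orders on any number of species. Consistent median trees are accordingly not confined to quartets. Among Euclidean distances, it is the additional tripartition structure that forces quartets, and label invariance then leaves only the family $\Delta_\theta$. ASTRAL's distance is the last member of this family to satisfy the triangle inequality. Going past it improves the error exponent on sufficiently rapid radiations.

That improvement is a constant factor and can be small. On five species, for example, the limiting variance of the comparison with an NNI neighbour falls by the factor $61/63$. We have not run simulations, and we make no claim about longer branches, estimated gene trees or missing taxa.

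Two questions remain open. Our classification assumes a Euclidean distance, and we do not know whether indefinite label-invariant scores on pairs of tripartitions give further consistent medians. We also do not know whether every root-free statistic is a feature of some consistent Euclidean distance. Theorem 1 shows that this holds for every linear combination of circular order indicators.

## REFERENCES

Albert,A.A. (1948) Power-associative rings. *Trans. Amer. Math. Soc.*, **64**, 552–593.

Aldous,D.J. (1999) Deterministic and stochastic models for coalescence (aggregation and coagulation): a review of the mean-field theory for probabilists. *Bernoulli*, **5**, 3–48.

Allman,E.S. *et al.* (2011) Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *J. Math. Biol.*, **62**, 833–862.

Allman,E.S. *et al.* (2018) Species tree inference from gene splits by unrooted STAR methods. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, **15**, 337–342.

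Bryant,D. and Steel,M. (2001) Constructing optimal trees from quartets. *J. Algorithms*, **38**, 237–259.

Degnan,J.H. (2013) Anomalous unrooted gene trees. *Syst. Biol.*, **62**, 574–590.

Degnan,J.H. *et al.* (2009) Properties of consensus methods for inferring species trees from gene trees. *Syst. Biol.*, **58**, 35–54.

Islam,M. *et al.* (2020) STELAR: a statistically consistent coalescent-based species tree estimation method by maximizing triplet consistency. *BMC Genomics*, **21**, 136.

Liu,L. and Yu,L. (2011) Estimating species trees from unrooted gene trees. *Syst. Biol.*, **60**, 661–667.

Mirarab,S. *et al.* (2014) ASTRAL: genome-scale coalescent-based species tree estimation. *Bioinformatics*, **30**, i541–i548.

Pachter,L. (2026) The maximum quartet distance between phylogenetic trees. arXiv:2608.03542.

Rhodes,J.A. (2020) Topological metrizations of trees, and new quartet methods of tree inference. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, **17**, 2107–2118.

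Schoenberg,I.J. (1937) On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. *Ann. Math.*, **38**, 787–793.

Semple,C. and Steel,M. (2004) Cyclic permutations and evolutionary trees. *Adv. Appl. Math.*, **32**, 669–680.

Shekhar,S. *et al.* (2018) Species tree estimation using ASTRAL: how many genes are enough? *IEEE/ACM Trans. Comput. Biol. Bioinform.*, **15**, 1738–1747.

Steel,M.A. and Penny,D. (1993) Distributions of tree comparison metrics: some new results. *Syst. Biol.*, **42**, 126–141.

Than,C.V. and Rosenberg,N.A. (2011) Consistency properties of species tree inference by minimizing deep coalescences. *J. Comput. Biol.*, **18**, 1–15.

Zhang,C. and Mirarab,S. (2022) Weighting by gene tree uncertainty improves accuracy of quartet-based species trees. *Mol. Biol. Evol.*, **39**, msac215.
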